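# Menus from a Single-Objective Solver: Exact Exponents for Nonnegative Attributes and I.I.D. Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker with an uncertain linear utility over $J$ attributes is to be shown a menu of $M$ feasible designs. We determine how many calls to a black-box single-objective solver are needed to reach a fraction $\alpha$ of the best menu's expected utility, when $M$ and $\alpha$ are fixed and $J$ grows. Attributes are nonnegative. Weights are nonnegative and i.i.d. with finite mean, or have a bounded density with respect to such a prior. After rescaling, this covers the uniform prior on the simplex and its posteriors of bounded density.

We exhibit thresholds $\rho_0\le\rho_1\le\cdots$, tending to 1, such that $O(J^n)$ calls suffice for $\alpha<\rho_n$ and $\Omega(J^{n+1})$ calls are necessary for $\alpha>\rho_n$. Away from the thresholds, the cost is therefore an integer power of $J$. If the i.i.d. weights have coefficient of variation $\sigma\in(0,\infty)$, the exponent for $\alpha=1-\epsilon$ is asymptotic to $(\sigma g_M/(4\epsilon))^2$ as $\epsilon\to0$, where $g_M$ is the expected maximum of $M$ independent standard normals. For nonconstant weights with an exponential moment, we also find the limiting thresholds for large menus. The implied constants depend on $M$, $\alpha$ and the class of priors, and they are large.

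## 1. Introduction

Consider a transit agency that draws up bus timetables with a mixed integer linear program (MILP). A timetable delivers some level of service to each of several hundred neighborhoods. Given a weight for every neighborhood, the agency's software returns the timetable with the largest weighted service. The agency's board cannot state these weights, but it can pick its favorite from five timetables. The planner has a prior over the weights and wants to choose the five well. How many times must she run the software?

Shah, Astudillo and Frazier formulated this menu problem for MILPs with many attributes and proposed three methods. The first computes an optimal menu, and the second is a greedy method with a $1-1/e$ guarantee. Both replace the original program by a larger one, with new binary variables for every preference scenario. The third, modeled on Thompson sampling, solves the original program for $M$ sampled weight vectors. It needs only existing code, but it comes with no guarantee relative to the best menu of the same size. Their experiments show a trade-off between cost and quality, which raises the question of what the best possible trade-off is.

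We answer this question for methods that use the existing solver as a black box. We assume nonnegative attributes and a prior that is i.i.d. on the nonnegative orthant with finite mean, or has bounded density with respect to such a prior. The menu size and target quality are fixed while the number of attributes $J$ grows.

The best trade-off is a staircase. Every ratio below a threshold $\rho_n$ can be guaranteed with $O(J^n)$ calls, and every ratio above it requires $\Omega(J^{n+1})$ calls. For example, a budget of $J^{1.99}$ calls buys no better worst-case guarantee, in the limit, than a large multiple of $J$ calls.

The thresholds have a simple meaning. A menu gains over a single design because the utilities of its items fluctuate. With $O(J^n)$ calls one can recover the mean utility of each optimal item, the fluctuations from attributes that the solver cannot conceal, and the fluctuations from $n$ further attributes. In the worst case nothing else can be recovered.

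For the uniform prior on the simplex, which Shah et al. use in their experiments, the results include the following.

- With $o(J)$ calls, no method has a better worst-case ratio than optimizing for the prior mean. This applies to Thompson sampling.
- With $O(J)$ calls, the best ratio tends to $1-1/e$ as $M$ grows.
- With $O(J^{c\ln M})$ calls, the best ratio tends to an explicit function of $c$, which increases from $1-1/e$ to 1.
- For a menu of two items, ratio $1-\epsilon$ requires an exponent asymptotic to $1/(16\pi\epsilon^2)$.

In these statements $J\to\infty$ first. The algorithm's constants are far too large for direct use. Its purpose is to show that the lower bounds are exact.

## 2. Literature Review

Choosing a few solutions so that the best of them does well for a random objective has been studied under several names. Kleinberg et al. (2004) call it a segmentation problem and give an approximation scheme for dense instances under a cardinality constraint. Viappiani and Boutilier (2010) study it as the choice of a recommendation set. In stochastic optimization it is known as $K$-adaptability, for which Buchheim and Pruente (2019) and Malaguti et al. (2022) give complexity results and exact methods. Bergman et al. (2021) treat two solutions under Gaussian weights.

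The closest work is Drygala et al. (2025), who obtain a constant-factor approximation for matroids with independent Bernoulli weights. Our results differ from theirs in three ways. First, the feasible set is arbitrary. Second, the weights may follow any nonnegative law with finite mean, and may be made dependent by conditioning on responses. Third, we treat ratios arbitrarily close to 1 and prove matching lower bounds. On the other hand, their running time is polynomial in the menu size, and their weights need not be identically distributed.

Mehta et al. (2020) and Liu (2026) give approximation schemes for selecting among explicitly listed independent random variables. Here the candidates are implicit and their utilities are dependent. Another line of work builds sets that approximate every weight vector (Diakonikolas and Yannakakis 2008, Kim et al. 2026), and such sets can be exponentially large in $J$. For the robust version of the problem, Buchheim and Kurtz (2017) give an efficient reduction to a single-objective solver when the menu has more items than the problem has variables. We know of no published work that determines the exponent of $J$ for the Bayesian problem.

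Several ingredients of our proofs are classical. Guessing the largest entries of a solution goes back at least to Sahni (1975). The dichotomy between many disjoint sets and a small hitting set is the one behind the sunflower lemma (Erdős and Rado 1960). We also use the method of Frank and Wolfe (1956) and an energy-increment argument in the style of Frieze and Kannan (1999). Lemma 1 is a standard fact about association (Esary et al. 1967), a version of which is used by Drygala et al. Hiding a random solution from a linear optimization oracle appears, for submodular objectives, in Bruggmann and Zenklusen (2019).

## 3. Problem Setup

Each feasible design has a vector of $J$ attributes. These vectors form a nonempty compact set $Y\subset\mathbb R^J_+$, and we identify a design with its vector. The decision-maker's (DM's) utility is $\theta^\top y$, where $\theta$ has a known prior. The value of a menu $S\subseteq Y$ and the optimal value are

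$$V(S)=\mathbb E\Big[\max_{y\in S}\theta^\top y\Big],\qquad V_M=\max_{|S|\le M}V(S).$$

Attributes with known lower bounds can be made nonnegative by a shift. Ratios then refer to the gain over the vector of lower bounds.

A *call* submits a vector $w\in\mathbb R^J$ and receives a maximizer of $w^\top y$ over $Y$. An algorithm has no other access to $Y$, and we count only its calls. It is *$\alpha$-approximate* if, on every instance, it returns at most $M$ feasible designs whose value is at least $\alpha V_M$ in expectation over its own randomness.

Fix $M\ge2$, a law $F$ on $[0,\infty)$ with mean 1, and a number $\Gamma\ge1$. The admissible priors are those with density at most $\Gamma$ with respect to $F^{\otimes J}$. The case $\Gamma=1$ is the i.i.d. prior. We call a quantity *bounded* if it has a bound depending only on $F$, $\Gamma$, $M$, $n$ and $\alpha$. The constants in $O(\cdot)$ and $\Omega(\cdot)$ in Theorems 1 and 2 depend only on these.

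This class contains the posteriors that arise in interactive use. If the DM's responses have marginal probability at least $1/\Gamma$, Bayes' rule bounds the posterior density by $\Gamma$, whatever the response model. After $r$ choices from menus of size $M$, this holds for $\Gamma=M^r/\beta$ with probability at least $1-\beta$.

The uniform prior on the simplex corresponds to exponential $F$. In that case $\theta/\|\theta\|_1$ is uniform and independent of $\|\theta\|_1$, so normalizing divides the value of every menu by $J$. The same holds after reweighting by a likelihood that depends only on $\theta/\|\theta\|_1$.

We write $\zeta_i=\theta_i-1$, and $y_T$ for the restriction of $y$ to the coordinates in $T$. For i.i.d. weights, define

$$\omega(\delta)=\sup\big\{\mathbb E|\zeta^\top\varphi| : 0\le\varphi_i\le\delta,\ \|\varphi\|_1\le1\big\},$$

where the supremum ranges over all dimensions. Truncating the weights at $b$ gives $\omega(\delta)\le b\sqrt\delta+2\mathbb E(\theta_1-b)_+$. Hence $\omega(\delta)\to0$ as $\delta\to0$.

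## 4. Solution Approaches

This section defines the thresholds, gives an algorithm that reaches them, and shows that they cannot be exceeded. It ends by evaluating them. All proofs are in the appendix.

### 4.1. The Thresholds

A template is an idealized collection of designs. Each design has a part on shared attributes and a part on private attributes, and can be used repeatedly with fresh private attributes.

**Definition 1.** *A template consists of a random vector $\vartheta\in\mathbb R^d_+$, for some $d\ge0$, with density at most $\Gamma$ with respect to $F^{\otimes d}$, and finitely many pairs $(u_j,z_j)$. Here $u_j\in\mathbb R^d_+$, and $z_{j,1}\ge z_{j,2}\ge\cdots\ge0$ has finitely many nonzero terms. For $n\in\{0,1,\dots,\infty\}$, let*

$$W_n=\max_{j_1,\dots,j_M}\ \mathbb E\Big[\max_{m\le M}\Big(\vartheta^\top u_{j_m}+\|z_{j_m}\|_1+\sum_{i\le n}z_{j_m,i}\,\zeta_{m,i}\Big)\Big],\tag{1}$$

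*where the variables $1+\zeta_{m,i}$ are i.i.d. with law $F$ and independent of $\vartheta$. The $n$-th threshold is*

$$\rho_n=\inf\ W_n/W_\infty,\tag{2}$$

*with the infimum taken over all templates for which $W_\infty>0$.*

Thus $W_n$ keeps the randomness of the $n$ largest private entries and replaces the other private weights by their mean. The thresholds depend on $F$, $\Gamma$ and $M$, but not on $J$.

By Jensen's inequality, $\rho_0\le\rho_1\le\cdots\le1$. The entries of $z_j$ after the first $n$ are at most $\|z_j\|_1/n$, and $\|z_j\|_1\le W_\infty$. It follows that $\rho_n\ge1-M\omega(1/n)$, so $\rho_n\to1$.

### 4.2. An Algorithm with $O(J^n)$ Calls

**Theorem 1.** *For every $n\ge0$ and $\alpha<\rho_n$, there is a deterministic $\alpha$-approximate algorithm that makes $O(J^n)$ calls, all with nonnegative weights. It selects its menu from a shortlist of bounded size.*

The algorithm has a tolerance $\eta\in(0,1)$. It first finds a set $T_0$ of bounded size such that the weights outside $T_0$ may be treated as i.i.d. and independent of those in $T_0$ (Lemma 3). This step makes no calls, and $T_0$ is empty when $\Gamma=1$.

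It then drops attributes whose weight is almost surely zero, and changes units on $T_0$ so that every weight has mean 1. With one call it rescales $Y$ so that $\max_{y\in Y}\|y\|_1=1$. If this maximum is zero, every design is optimal.

Choose $\delta$ such that $1/\delta$ is an integer and $\omega(2\delta)\le\eta$. Put

$$t=|T_0|+1/\delta,\qquad L=2t/\eta^2,\qquad N=2M/\delta.$$

A *state* is a pair $(T,u)$, where $T_0\subseteq T$, $|T|\le t$, and $u\in[0,1]^T$ has entries that are multiples of $\eta/t$. It is a guess at some of the attributes of a good design. To *extend* a state is to add coordinates to $T$, with any permitted values, while keeping $|T|\le t$.

Let $h$ be the concave function with $h(0)=0$ whose derivative equals 1 on $[0,\delta]$, falls linearly to 0 on $[\delta,2\delta]$, and then stays at 0. For a state $(T,u)$, define

$$g(y)=\sum_{i\notin T}h(y_i)-L\sum_{i\in T}(u_i-y_i)_+^2.\tag{3}$$

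This function favors points that match the guess on $T$ and have much mass spread thinly elsewhere. The algorithm consists of two recursive procedures.

**Complete$(T,u)$.**

1. Use Frank–Wolfe steps to find $y'\in\operatorname{conv}Y$ with $\nabla g(y')^\top(y-y')\le\eta$ for all $y\in Y$.
2. Output the *record* $(T,u,y')$, with *score* $g(y')$.
3. Run Complete on every extension by one coordinate $i\notin T$ with $y_i'>\delta$.

**Search$(T,u)$.**

1. Run Complete on every extension of $(T,u)$ by at most $n$ coordinates, including $(T,u)$ itself.
2. For each resulting record $(T',u',y')$, call $T'\setminus T$ its *petal*. Its *type* is the multiset of values of $u'$ on the petal.
3. For each type, scan the records in decreasing order of score. Keep a record if its petal is disjoint from those already kept for that type. Stop when $N$ are kept or none remain.
4. Run Search on every extension of $(T,u)$ by one coordinate of a kept petal.

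The algorithm runs Search from every state with $T=T_0$. Each kept point $y'$ is a convex combination of solver outputs, and these outputs form the shortlist. The algorithm returns the best menu in the shortlist.

Step 3 is what keeps the exponent at $n$. Every run of Search examines $O(J^n)$ guesses but starts only a bounded number of further runs. When $\Gamma=1$, the remaining work is $O(J^{n+1})$ arithmetic operations and the evaluation of a bounded number of menus.

### 4.3. A Matching Lower Bound

**Theorem 2.** *For every $n\ge0$ and $\alpha>\rho_n$, every randomized $\alpha$-approximate algorithm makes $\Omega(J^{n+1})$ calls in the worst case.*

Consequently, for $\rho_{n-1}<\alpha<\rho_n$, the number of calls needed is $\Theta(J^n)$. We do not determine what happens when $\alpha$ equals a threshold.

### 4.4. Evaluating the Thresholds

We begin with the smallest budgets. Let $H_M=1+\frac12+\cdots+\frac1M$.

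**Theorem 3.** *(a) If $\Gamma=1$, then $\rho_0=1/\mathbb E\max(\theta_1,\dots,\theta_M)$, and optimizing for the prior mean attains this ratio. (b) If $F$ is exponential, then $\rho_1\ge(1-1/e)H_M/(H_M+1)$ for every $\Gamma$.*

The next result gives the price of high accuracy for every menu size. Recall that $g_M$ is the expected maximum of $M$ independent standard normals.

**Theorem 4.** *Suppose that $F$ has variance $\sigma^2\in(0,\infty)$. For every $M\ge2$ and $\Gamma\ge1$,*

$$\lim_{n\to\infty}\sqrt n\,(1-\rho_n)=\frac{\sigma g_M}{4}.$$

*Hence the exponent of $J$ needed for ratio $1-\epsilon$ is asymptotic to $(\sigma g_M/(4\epsilon))^2$ as $\epsilon\to0$.*

For large menus, the whole staircase converges to a curve. Let $\psi(\lambda)=\ln\mathbb Ee^{\lambda\zeta_1}$, and define

$$D(a)=\inf_{\lambda>0}\frac{1+a\psi(\lambda)}{\lambda},\qquad \rho^\star(c)=\inf_{a>0}\frac{a+D(c)}{a+D(a)}.\tag{4}$$

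**Theorem 5.** *Suppose that $F$ is not a point mass and that $\psi(\lambda)<\infty$ for some $\lambda>0$. If $M\to\infty$ and $n/\ln M\to c\in(0,\infty)$, then $\rho_n\to\rho^\star(c)$, uniformly in $\Gamma$. The function $\rho^\star$ is continuous and increases strictly to 1. Hence, for $\rho^\star(0+)<\alpha<1$, the exponent of $J$ needed for ratio $\alpha$ is $(c_\alpha+o(1))\ln M$, where $\rho^\star(c_\alpha)=\alpha$.*

Neither limit depends on $\Gamma$. Allowing a fixed amount of elicitation therefore leaves the leading term of the worst-case exponent unchanged.

## 5. Numerical Illustration

We evaluate these formulas for the uniform prior on the simplex, where $\sigma=1$ and $\rho_0=1/H_M$. No simulation is involved. For small menus, Theorems 3 and 4 give the following values.

| Menu size $M$ | 2 | 3 | 5 |
|---|---|---|---|
| Best ratio with $o(J)$ calls | $2/3$ | $6/11$ | $60/137$ |
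| Exponent for ratio $1-\epsilon$, as $\epsilon\to0$ | $0.020/\epsilon^2$ | $0.045/\epsilon^2$ | $0.085/\epsilon^2$ |

For large menus we have $\psi(\lambda)=-\lambda-\ln(1-\lambda)$. Differentiating in (4) gives $D(a)=a(w-1)$, where $w>1$ solves $w-1-\ln w=1/a$. The ratio in (4) then equals $[1+D(c)(w-1-\ln w)]/w$, which is smallest when $\ln w=1/D(c)$. Therefore

$$\rho^\star(c)=D(c)\big(1-e^{-1/D(c)}\big).$$

| Ratio $\alpha$ | 0.70 | 0.80 | 0.90 | 0.95 |
|---|---|---|---|---|
| $c_\alpha$ | 0.13 | 1.0 | 7.9 | 40 |

As $c\to0$, we have $D(c)\to1$ and $\rho^\star(c)\to1-1/e$. With Theorem 3(b), this shows that $\rho_n\to1-1/e$ whenever $1\le n=o(\ln M)$. For large menus, the first power of $J$ thus brings a large gain, and the next appreciable gain requires an exponent of order $\ln M$.

## 6. Conclusion

For nonnegative attributes and priors of bounded density with respect to an i.i.d. law, we determined the black-box cost of a menu of fixed size at every ratio other than the thresholds. This cost is an integer power of the number of attributes. Under moment conditions, the exponent has explicit asymptotics for high accuracy and for large menus.

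The lower bounds do not apply to methods that inspect or enlarge the MILP, such as the first two methods of Shah et al. Instead, they measure what such access is worth. The upper bounds have very large constants, and finding practical algorithms with the same exponents is a natural next step.

## References

Bergman, D., Cardonha, C., Imbrogno, J., and Lozano, L. (2021). Optimizing the expected maximum of two linear functions defined on a multivariate Gaussian distribution. arXiv:2112.07002.

Bruggmann, S. and Zenklusen, R. (2019). Submodular maximization through the lens of linear programming. *Mathematics of Operations Research*, 44(4).

Buchheim, C. and Kurtz, J. (2017). Min–max–min robust combinatorial optimization. *Mathematical Programming*, 163:1–23.

Buchheim, C. and Pruente, J. (2019). K-adaptability in stochastic combinatorial optimization under objective uncertainty. *European Journal of Operational Research*, 277(3):953–963.

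Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*. Springer, 2nd edition.

Diakonikolas, I. and Yannakakis, M. (2008). Succinct approximate convex Pareto curves. In *ACM-SIAM Symposium on Discrete Algorithms*.

Drygala, M., Lattanzi, S., Maggiori, A., Stouras, M., Svensson, O., and Vassilvitskii, S. (2025). Data-driven solution portfolios. In *Innovations in Theoretical Computer Science*. arXiv:2412.00717.

Erdős, P. and Rado, R. (1960). Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 35:85–90.

Esary, J. D., Proschan, F., and Walkup, D. W. (1967). Association of random variables, with applications. *Annals of Mathematical Statistics*, 38(5):1466–1474.

Frank, M. and Wolfe, P. (1956). An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3:95–110.

Frieze, A. and Kannan, R. (1999). Quick approximation to matrices and applications. *Combinatorica*, 19(2):175–220.

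Kim, C. W., Moondra, J., Nahavandi, R., Perrault, A., Tambe, M., and Gupta, S. (2026). Many preferences, few policies: Compact portfolios for multi-objective LLM alignment. arXiv:2604.04144.

Kleinberg, J., Papadimitriou, C., and Raghavan, P. (2004). Segmentation problems. *Journal of the ACM*, 51(2):263–280.

Liu, Y. (2026). A PTAS for non-adaptive stochastic top-$k$ sum under general combinatorial constraints. arXiv:2609.03685.

Malaguti, E., Monaci, M., and Pruente, J. (2022). K-adaptability in stochastic optimization. *Mathematical Programming*, 196:567–595.

Mehta, A., Nadav, U., Psomas, A., and Rubinstein, A. (2020). Hitting the high notes: Subset selection for maximizing expected order statistics. In *Advances in Neural Information Processing Systems*.

Sahni, S. (1975). Approximate algorithms for the 0/1 knapsack problem. *Journal of the ACM*, 22(1):115–124.

Shah, B. A., Astudillo, R., and Frazier, P. I. Mixed integer linear programming under preference uncertainty. Manuscript.

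Viappiani, P. and Boutilier, C. (2010). Optimal Bayesian recommendation sets and myopically optimal choice query sets. In *Advances in Neural Information Processing Systems*.

## Appendix

### A.1. Two Comparison Lemmas

**Lemma 1.** *Let $U_1,\dots,U_M$ be integrable and nondecreasing in a variable $\theta_i$ that is independent of their other arguments. Replacing $\theta_i$ by an independent copy in one $U_m$ does not decrease $\mathbb E\max_mU_m$.*

*Proof:* Condition on the other arguments. For each $x$, the events $\{U_m\le x\}$ and $\{\max_{l\ne m}U_l\le x\}$ are nested, so the probability that both occur is the smaller of their probabilities. After the replacement it is their product. ∎

**Lemma 2.** *Let the $\zeta_{m,i}$ be independent, centered, and independent of the integrable vector $(B_1,\dots,B_M)$. Then $\mathbb E\max_m(B_m+\sum_ia_{m,i}\zeta_{m,i})$ is nondecreasing in each $a_{m,i}\ge0$.*

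*Proof:* It is convex in $a_{m,i}$, and by Jensen's inequality it is smallest at 0. ∎

In particular, the expectation in (1) does not increase if the $n$ largest entries of $z_{j_m}$ are replaced by any vector $p$ with $0\le p\le z_{j_m}$ and at most $n$ nonzero entries.

### A.2. Proof of Theorem 1

**Lemma 3.** *Let $\nu$ be an admissible prior and let $\eta>0$. There is a set $T_0$, of size bounded in terms of $F,\Gamma,M,\eta$, with the following property. Let $\tilde\nu$ be the product of the marginal of $\nu$ on $T_0$ and copies of $F$ on the other coordinates. If each item $y$ of a menu of size $M$ has $\|y_{T_0^c}\|_1\le1$, then the menu's values under $\nu$ and $\tilde\nu$ differ by at most $\eta$.*

*Proof:* Expectations in this proof are under $F^{\otimes J}$. Let $f\le\Gamma$ be the density of $\nu$, and put $f_T=\mathbb E[f\mid\theta_T]$. Let $\eta_1=\eta/(4M)$. Choose $\delta_1>0$, $b\ge1$ and $\xi>0$ such that

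$$\Gamma\omega(\delta_1)\le\eta_1,\qquad \Gamma\,\mathbb E(\theta_1-b)_+\le\eta_1,\qquad b\sqrt\xi\le\eta_1.$$

Start from $T=\emptyset$. While some set $I$ with $|I|\le M/\delta_1$ has $\mathbb E(f_{T\cup I}-f_T)^2>\xi$, add $I$ to $T$. Each step increases $\mathbb Ef_T^2$ by more than $\xi$, and $\mathbb Ef_T^2\le\Gamma$. The process therefore stops at a set $T_0$ of size at most $\Gamma M/(\delta_1\xi)$. The density of $\tilde\nu$ is $f_{T_0}\le\Gamma$.

Take a menu $y_1,\dots,y_M$ as in the statement. In the utility of $y_m$, replace $\theta_i$ by 1 whenever $i\notin T_0$ and $y_{m,i}\le\delta_1$. This changes the menu's value by at most $M\eta_1$ under each measure. The resulting maximum $U$ depends only on $\theta_{T_0\cup I}$, for a set $I$ with $|I|\le M/\delta_1$.

Put $\Delta=f_{T_0\cup I}-f_{T_0}$ and $U_0=\max_m\theta^\top(y_m)_{T_0}$. The two expectations of $U$ differ by $\mathbb E[\Delta U]=\mathbb E[\Delta(U-U_0)]$. The difference $U-U_0$ lies between 0 and a nonnegative combination of 1 and the $\theta_i$ whose coefficients sum to at most $M$. Moreover, $\mathbb E|\Delta|\le\eta_1$ and

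$$\mathbb E[|\Delta|\theta_i]\le b\sqrt\xi+\Gamma\,\mathbb E(\theta_i-b)_+\le2\eta_1.$$

Hence $|\mathbb E[\Delta U]|\le2M\eta_1$, and the total error is at most $4M\eta_1=\eta$. ∎

We now work under $\tilde\nu$, in the units of Section 4.2. Every weight has mean 1, every $y\in Y$ has $\|y\|_1\le1$, and $V_M\ge1$.

*Number of calls.* The function $g$ is concave, its gradient is nonnegative and $2L$-Lipschitz, and it takes values in $[-Lt,1]$ on $\operatorname{conv}Y$. Start from any solver output. At $y'$, call the solver with $\nabla g(y')$, and let $y$ be its answer. If $\nabla g(y')^\top(y-y')>\eta$, move to $y'+\gamma(y-y')$ with $\gamma=\eta/(4L)$. Since $\|y-y'\|_2^2\le2$, this raises $g$ by at least $\gamma\eta-2L\gamma^2=\gamma\eta/2$. Step 1 of Complete thus makes a bounded number of calls.

Fewer than $1/\delta$ coordinates of $y'$ exceed $\delta$, and the number of types is bounded. Both recursions therefore have bounded depth and bounded branching. There are a bounded number of runs of Search, and each makes $O(J^n)$ calls. The shortlist has bounded size.

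*What the algorithm finds.* Fix $y\in Y$. Call a coordinate $i\notin T_0$ *heavy* if $y_i>\delta$. There are fewer than $1/\delta$ heavy coordinates. A state $(T,u)$ *fits* $y$ if every coordinate of $T\setminus T_0$ is heavy and $u$ is $y_T$ rounded down to multiples of $\eta/t$. The size limit never prevents a fitting state from being extended by heavy coordinates.

**Lemma 4.** *Started from a state that fits $y$, Complete outputs a record whose state $(T,u)$ fits $y$ and whose score is at least $\|y_{T^c}\|_1-\eta$.*

*Proof:* Among the records whose states fit $y$, take one, $(T,u,y')$, with $|T|$ largest. No $i\notin T$ has both $y_i>\delta$ and $y_i'>\delta$, since step 3 would then produce a larger one. For $i\notin T$ we therefore have

$$h(y_i')+h'(y_i')(y_i-y_i')\ge y_i.$$

Indeed, equality holds if $y_i'\le\delta$. Otherwise $y_i\le\delta$, and concavity bounds the left side below by $h(y_i)=y_i$.

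For $i\in T$, the term $-L(u_i-\cdot)_+^2$ is concave and vanishes at $y_i$, so its tangent at $y_i'$ is nonnegative at $y_i$. Summing over all coordinates gives $g(y')+\nabla g(y')^\top(y-y')\ge\|y_{T^c}\|_1$. The stopping rule in step 1 finishes the proof. ∎

**Lemma 5.** *For each $y\in Y$, Search is run on a state $(T,u)$ that fits $y$ and has the following property. There is a set $P$ of heavy coordinates outside $T$ that contains the $n$ largest of them, or all of them if there are fewer. If $P\neq\emptyset$, this run keeps $N$ records with disjoint petals whose type is the multiset of rounded values of $y_P$. If $P=\emptyset$, it keeps a record with empty petal. In both cases the scores are at least $\|y_{(T\cup P)^c}\|_1-\eta$.*

*Proof:* One of the starting states fits $y$. Among the fitting states on which Search is run, take one with $|T|$ largest. Apply Lemma 4 to its fitting extension by the $n$ largest remaining heavy coordinates, or by all of them if there are fewer. This gives a record with a petal $P$ as required and with the stated score.

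If $P$ is empty, this is the only record of empty type, and it is kept. Otherwise, $P$ meets no kept petal, because step 4 would then reach a larger fitting state. In particular, the record itself was not kept. The scan of its type must therefore have stopped before reaching it, having kept $N$ records with at least its score. ∎

*Value of the shortlist.* Let $(T',u',y')$ be one of the records given by Lemma 5, and put $z=y_{T^c}$. Its score is at least $-\eta$, so $L\sum_{i\in T'}(u_i'-y_i')_+^2\le2$. By the Cauchy–Schwarz inequality,

$$\sum_{i\in T'}(u_i'-y_i')_+\le\eta.$$

Let $p$ carry the exact values of $y_P$ on the matching coordinates of the record's petal. Then $\|y_T+p-u'\|_1\le\eta$.

Define $\varphi_i=h(y_i')$ for $i\notin T'$, and $\varphi_i=0$ otherwise. Then $0\le\varphi_i\le\min(y_i',2\delta)$, so $\mathbb E|\zeta^\top\varphi|\le\eta$. The score bound gives $\|\varphi\|_1\ge\|z\|_1-\|p\|_1-\eta$. Together, these four estimates yield

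$$\theta^\top y'\ \ge\ \theta^\top y_T+\|z\|_1+\zeta^\top p-Z,\qquad Z\ge0,\quad \mathbb EZ\le4\eta.\tag{5}$$

Now let $y_1,\dots,y_M$ be an optimal menu, and let $T_1,\dots,T_M$ be the sets given by Lemma 5. Form a template whose shared weights are those on $\bar T=\bigcup_jT_j$, taken in the original units. Its shared parts are the $(y_j)_{T_j}$, and its private parts are the sorted entries of the $(y_j)_{T_j^c}$. The private entries lie outside $T_0$, so repeated use of Lemma 1 gives $W_\infty\ge V_M$.

Let $j_1,\dots,j_M$ attain $W_n$. For $m=1,\dots,M$ in turn, choose a record for $y_{j_m}$ whose petal avoids $\bar T$ and all earlier petals. An empty petal always qualifies. Otherwise, $N=2M/\delta$ disjoint petals outside $T_0$ are available, and fewer than $N$ coordinates outside $T_0$ must be avoided.

The terms $\zeta^\top p$ in (5) for these records are independent of one another and of $\theta_{\bar T}$. By Lemma 2, we may discard the entries of $p$ that are not among the $n$ largest of $z$. Those among the $n$ largest that are missing from $p$ are at most $\delta$, so restoring them costs at most $\eta$ per item. The chosen points thus have value at least

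$$W_n-5M\eta\ \ge\ \rho_nV_M-5M\eta.$$

The value of a menu is convex in each item. We can therefore replace each point in turn by one of the solver outputs of which it is a convex combination, without loss.

Finally, Lemma 3 shows that under $\nu$ the shortlist contains a menu whose value is at least $\rho_n$ times the optimum, less $(5M+2)\eta$. That optimum is at least $1-\eta$. A small enough $\eta$ gives ratio $\alpha$. ∎

### A.3. Proof of Theorem 2

Let $\epsilon=(\alpha-\rho_n)/3$, and choose a template with $W_\infty=1$ and $W_n\le\rho_n+\epsilon$. Then $\|z_j\|_1\le1$ for all $j$. Choose an integer $r$ with $M\omega(1/r)\le\epsilon$. Let the first $d$ weights have the law of $\vartheta$, and let the other $J-d$ be i.i.d. with law $F$ and independent of them. This prior is admissible. Call the last $J-d$ coordinates *free*.

A *decoy* is a vector built from a pair $(u_j,z_j)$ as follows. Put $u_j$ on the first $d$ coordinates. Put at most $n$ of the entries of $z_j$ on distinct free coordinates. Spread the sum of the remaining entries equally over $r$ other free coordinates. Let $Y_0$ be the finite set of all decoys.

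Consider a menu of decoys. Replacing the utility of each spread part by its mean changes the value by at most $\epsilon$. Lemma 1 lets us give each item independent copies of its remaining free weights. Lemma 2 then shows that the menu has value at most $W_n+\epsilon\le\rho_n+2\epsilon$.

For each $j$, add $M$ *hidden* vectors. Each has $u_j$ on the first $d$ coordinates and the nonzero entries of $z_j$ on free coordinates. Place all these entries by a single uniformly random injection, which exists for large $J$. Let $Y$ be the union of $Y_0$ and the hidden vectors. The hidden vectors have disjoint free supports, so $V_M\ge W_\infty=1$ on $Y$.

For a query $w$, let $H(w)$ consist of the $n+r$ free coordinates with the largest $w_i$, with ties broken by index. Suppose that a hidden vector has at most $n$ nonzero entries in $H(w)$. Leave those entries in place, and spread the rest of its free mass over $r$ unused coordinates of $H(w)$. The result is a decoy whose objective value is at least as large.

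Fix a solver for $Y_0$, and let the solver for $Y$ give the same answer whenever that answer is optimal in $Y$. Take an algorithm that makes at most $Q$ calls, fix its random bits, and run it on $Y_0$. Its queries do not depend on the injection. A hidden vector with $s$ free entries has more than $n$ of them in a given set $H(w)$ with probability at most

$$\binom{s}{n+1}\Big(\frac{n+r}{J-d}\Big)^{n+1}.$$

By a union bound, the runs on $Y$ and $Y_0$ coincide except with probability $CQ/J^{n+1}$, where $C$ does not depend on $J$. When they coincide, the output consists of decoys.

Averaging over the injection, we find a set $Y$ on which the expected ratio is at most $\rho_n+2\epsilon+CQ/J^{n+1}$. An $\alpha$-approximate algorithm must therefore have $Q\ge\epsilon J^{n+1}/C$. ∎

### A.4. Proofs of Theorems 3 and 4

*Proof of Theorem 3:* (a) Consider $M$ nonnegative linear functions of i.i.d. weights, each with mean at most $v$. By Lemma 1, making them independent does not decrease their expected maximum. If $y\ge0$ is nonzero and $\phi$ is convex, Jensen's inequality gives $\mathbb E\phi(\theta^\top y)\le\mathbb E\phi(\|y\|_1\theta_1)$. Applying this to one function at a time bounds the expected maximum by $v\,\mathbb E\max_m\theta_m$.

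Hence $V_M\le V_1\,\mathbb E\max_m\theta_m$, and $W_\infty\le W_0\,\mathbb E\max_m\theta_m$ for every template. Equality holds for the template with $d=0$ and the single private part $z=(1)$.

(b) Let $z$ have largest entry $v>0$, and put $\lambda=(1-1/e)/v$. Then $\ln\mathbb Ee^{\lambda v\theta_1}=1$, so convexity gives $\ln\mathbb Ee^{\lambda\theta^\top z}\le\|z\|_1/v$. By Markov's inequality, $(1-1/e)\theta^\top z$ is stochastically at most $\|z\|_1+vE$, where $E$ is standard exponential.

The private term in $W_1$ has the law of $\|z\|_1+vE-v$. Thus $W_1\ge(1-1/e)W_\infty-v^*$, where $v^*$ is the largest private entry in the template. Using the pair that contains this entry $M$ times gives $W_1\ge v^*H_M$. The two inequalities imply the claim. ∎

*Proof of Theorem 4:* Take the template with $d=0$ and one private part consisting of $4n$ ones. The central limit theorem, with uniform integrability from the second moment, gives

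$$W_\infty=4n+2\sigma g_M\sqrt n+o(\sqrt n),\qquad W_n=4n+\sigma g_M\sqrt n+o(\sqrt n).$$

Hence $\liminf\sqrt n(1-\rho_n)\ge\sigma g_M/4$.

For the converse, we need a uniform normal approximation. If $0\le z_i\le\beta$ and $\|z\|_1\le1$, then $\zeta^\top z$ can be coupled with a standard normal $G$ so that

$$\mathbb E\big|\zeta^\top z-\sigma\|z\|_2G\big|=o(\sqrt\beta)\quad\text{as }\beta\to0,\text{ uniformly in }z.\tag{6}$$

To see this, note that $\|z\|_2\le\sqrt\beta$, and fix $\gamma>0$. If $\|z\|_2\le\gamma\sqrt\beta$, any coupling has error at most $2\sigma\gamma\sqrt\beta$. Otherwise $\max_iz_i/\|z\|_2\le\sqrt\beta/\gamma\to0$. Along any such sequence, Lindeberg's theorem applies to $\zeta^\top z/\|z\|_2$, and bounded second moments give convergence in the $L^1$ Wasserstein distance. This proves (6).

Now fix $\kappa\in(0,1)$ and a template with $W_\infty=1$. Let $z_1,\dots,z_M$ be the private parts of a tuple that attains $W_\infty$. Split each $z_m$ into its first $\lfloor\kappa n\rfloor$ entries, a middle part ending at position $n$, and a tail. Entries of the middle part and the tail are at most $1/(\kappa n)$.

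Let $s_m$ and $t_m$ be the Euclidean norms of the middle part and the tail, and put $v=z_{m,n}$. Then $s_m^2\ge(1-\kappa)nv^2$ and $t_m^2\le v(1-nv)$. Since $\sqrt{s^2+t^2}-s$ is nonincreasing in $s$,

$$\sqrt{s_m^2+t_m^2}-s_m\ \le\ \sqrt v-v\sqrt{(1-\kappa)n}\ \le\ \frac1{4\sqrt{(1-\kappa)n}}.\tag{7}$$

Let $B_m$ be the sum of the shared utility, $\|z_m\|_1$, and the fluctuation of the first $\lfloor\kappa n\rfloor$ entries. Let $G_1,\dots,G_M$ be independent standard normals, independent of the $B_m$. By (6), uniformly over templates,

$$W_\infty-W_n\le\mathbb E\max_m\Big(B_m+\sigma\sqrt{s_m^2+t_m^2}\,G_m\Big)-\mathbb E\max_m(B_m+\sigma s_mG_m)+o(n^{-1/2}).$$

The difference of the two expectations is at most $\sigma\,\mathbb E\max_m\big(\sqrt{s_m^2+t_m^2}-s_m\big)G_m$. By (7) and Lemma 2, this is at most $\sigma g_M/\big(4\sqrt{(1-\kappa)n}\big)$. Letting $n\to\infty$ and then $\kappa\to0$ gives the limit. The statement about the exponent follows from Theorems 1 and 2. ∎

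### A.5. Proof of Theorem 5

The function $D$ is concave and nondecreasing. It is unbounded because $\psi(\lambda)/\lambda$ is positive and nondecreasing. It satisfies $D(a)=O(\sqrt a)$ as $a\to\infty$, because $\psi(\lambda)=O(\lambda^2)$ near 0. Hence $\rho^\star$ is concave, nondecreasing, less than 1, and tends to 1. It is therefore continuous and strictly increasing.

For a finite nonnegative vector $z$ and $s\ge0$, put

$$q_z(s)=\inf_{\lambda>0}\frac{s+\sum_i\psi(\lambda z_i)}{\lambda}.$$

This function of $s$ is continuous, concave and nondecreasing, with $q_z(0)=0$. In particular it is subadditive. We use three standard facts.

1. Chernoff's bound gives $\mathbb P(\zeta^\top z>q_z(s))\le e^{-s}$. Thus $\zeta^\top z$ is stochastically at most $q_z(E)$, where $E$ is standard exponential.
2. If $M$ random variables each have log-moment generating function at most $A$ at some $\lambda>0$, their expected maximum is at most $(\ln M+A)/\lambda$.
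3. If $S_R$ is a sum of $R$ independent copies of $\zeta^\top z$ and $x<q_z(s)$, then $\liminf_{R\to\infty}R^{-1}\ln\mathbb P(S_R\ge Rx)\ge-s$.

The third fact is the law of large numbers when $x<0$. When $x\ge0$, it is Cramér's theorem (Dembo and Zeitouni 1998, Section 2.2), since the rate function at $x$ is at most $s$.

The next lemma shows that private parts with equal entries are the worst case.

**Lemma 6.** *Let $p$ consist of the $n\ge1$ largest entries of $z$, and let $s>0$. Then*

$$\|z\|_1+q_p(s)\ \ge\ \rho^\star(n/s)\,\big(\|z\|_1+q_z(s)\big).$$

*Proof:* We may assume that $p\ne z$ and, by scaling, that the smallest entry of $p$ is 1. Put $r=\|z\|_1-\|p\|_1$ and

$$f_x(\lambda)=\frac{s+x\psi(\lambda)}\lambda,\qquad d_x=\inf_\lambda f_x(\lambda)=sD(x/s),\qquad e(\lambda)=\sum_{i\le n}\frac{\psi(\lambda p_i)-\psi(\lambda)}{\lambda}.$$

We consider only values of $\lambda$ at which the terms in question are finite. By convexity of $\psi$, the function $e$ is nonnegative and nondecreasing, and $\psi(\lambda x)\le x\psi(\lambda)$ for $0\le x\le1$. Hence $q_p(s)=\inf(f_n+e)$ and $q_z(s)\le\inf(f_{n+r}+e)$.

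Given $\lambda$ and $\lambda'$, let $\lambda''=\min(\lambda,\lambda')$. We claim that

$$f_{n+r}(\lambda'')+e(\lambda'')\le f_n(\lambda)+e(\lambda)+f_{n+r}(\lambda')-d_n.$$

If $\lambda'\le\lambda$, this follows from $e(\lambda')\le e(\lambda)$ and $d_n\le f_n(\lambda)$. If $\lambda<\lambda'$, it follows from

$$r\psi(\lambda)/\lambda\le r\psi(\lambda')/\lambda'\le f_{n+r}(\lambda')-d_n.$$

Taking infima gives $q_z(s)\le q_p(s)+d_{n+r}-d_n$. Also $\|z\|_1+q_p(s)\ge n+r+d_n$. Therefore

$$\frac{\|z\|_1+q_p(s)}{\|z\|_1+q_z(s)}\ \ge\ \frac{n+r+d_n}{n+r+d_{n+r}}\ \ge\ \rho^\star(n/s).\qquad∎$$

Write $k=\ln M$ for the rest of the proof.

*Upper bound on $\rho_n$.* Fix $a>c$. Take the template with $d=0$ and one private part consisting of $\lceil ak\rceil$ ones. Fact 2 gives $W_n\le\lceil ak\rceil+kD(n/k)$.

Fix $\eta\in(0,1)$. By Fact 3 and the concavity of $q$, for large $M$ the fluctuation of each item exceeds $((1-\eta)D(a)-\eta)k$ with probability at least $M^{-(1-\eta/2)}$. With probability tending to 1, one of the $M$ independent items does so. Since utilities are nonnegative and $\eta$ is arbitrary, $W_\infty\ge(a+D(a)-o(1))k$. Values $a\le c$ do not affect the infimum in (4), so $\limsup\rho_n\le\rho^\star(c)$.

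*Lower bound on $\rho_n$.* Fix a small $\eta<c/3$ with $1/\eta$ an integer, and put $R=\lfloor\eta^4k\rfloor$. Take any template, scaled so that $W_\infty=k$, and a tuple that attains $W_\infty$. Let $A_m$ be its shared utilities. Its private parts have $\ell_1$ norm at most $k$.

Write the $m$-th private part as $r_m+v_m+z_m$, as follows. Round its entries down to multiples of $\eta^2$, and let $r_m$ be the remainder. Put into $v_m$ all rounded entries above $1/\eta$. For each of the $\eta^{-3}$ other positive values, put fewer than $R$ further entries into $v_m$, so that the number left is a multiple of $R$. The entries left form $z_m$. The vector $v_m$ has at most $2\eta k$ nonzero entries.

Let $n'$ be the largest multiple of $R$ not exceeding $n-2\eta k$. For large $M$ we have $n'\ge(c-3\eta)k$. Let $p_m$ consist of the $n'$ largest entries of $z_m$, and put

$$B_m=A_m+\|r_m\|_1+\|v_m\|_1+\zeta_m^\top v_m\ \ge0.$$

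The $B_m$ are independent of the weights on the supports of the $z_m$. By Lemma 2,

$$W_n\ge\mathbb E\max_m\big(B_m+\|z_m\|_1+\zeta_m^\top p_m\big).\tag{8}$$

We next bound $W_\infty$. Fact 2 with $\lambda=1/\eta$ gives $\mathbb E\max_m\zeta_m^\top r_m\le C\eta k$, where $C$ depends only on $F$. Since the entries of $z_m$ are at most $1/\eta$, we have $q_{z_m}(k)\le C_\eta k$ for a constant $C_\eta$. Concavity then gives

$$q_{z_m}(s)\le q_{z_m}(s\wedge k)+C_\eta(s-k)_+.$$

Let $E_1,\dots,E_M$ be independent standard exponentials, independent of the $B_m$. Then $\sum_m\mathbb E(E_m-k)_+=1$, so Fact 1 yields

$$k=W_\infty\le\mathbb E\max_m\big(B_m+\|z_m\|_1+q_{z_m}(E_m\wedge k)\big)+C\eta k+C_\eta.\tag{9}$$

We claim that for large $M$, uniformly over templates, each $p=p_m$ satisfies

$$\mathbb P\big(\zeta^\top p\ge q_p(s)-2\eta k\big)\ge(1-\eta)e^{-s},\qquad0\le s\le k.\tag{10}$$

The nonzero entries of $p$ form $R$ copies of a vector $\bar p$ from a finite set that depends only on $\eta$. Moreover $q_p(s)=Rq_{\bar p}(s/R)$. Choose $\xi>0$ such that $q_{\bar p}(2\xi)\le\eta$ for all $\bar p$ in this set, and put $s_j=j\xi R$.

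The number of indices $j\ge0$ with $s_j\le k$ does not grow with $M$. Fact 3, applied to finitely many pairs $(\bar p,j)$, shows that for large $M$,

$$\mathbb P\big(\zeta^\top p\ge q_p(s_j)-\eta k\big)\ge e^{-s_{j+1}}.$$

For $s\in[s_{j+1},s_{j+2})$, subadditivity gives $q_p(s)\le q_p(s_j)+\eta k$, and (10) follows. For $s<s_1$ we have $q_p(s)\le\eta k$. Then (10) follows from Chebyshev's inequality, because $\zeta^\top p$ has variance at most $\operatorname{Var}(\theta_1)k/\eta$.

Now condition on the $B_m$, and compare the nonnegative variables

$$U_m=B_m+\|z_m\|_1+\zeta_m^\top p_m+2\eta k,\qquad U_m'=B_m+\|z_m\|_1+q_{p_m}(E_m\wedge k).$$

Each family is conditionally independent. By (10), $\mathbb P(U_m\ge x)\ge(1-\eta)\mathbb P(U_m'\ge x)$ for every $x$. For any probabilities $\pi_1,\dots,\pi_M$,

$$1-\prod_m\big(1-(1-\eta)\pi_m\big)\ \ge\ (1-\eta)\Big(1-\prod_m(1-\pi_m)\Big).$$

Integrating over $x$ gives $\mathbb E\max_mU_m\ge(1-\eta)\mathbb E\max_mU_m'$.

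By Lemma 6, $U_m'$ is at least $\rho^\star(c-3\eta)$ times the $m$-th term in the maximum in (9). Together with (8) and (9), this gives

$$W_n+2\eta k\ \ge\ (1-\eta)\,\rho^\star(c-3\eta)\,\big(k-C\eta k-C_\eta\big).$$

None of these estimates depends on the template or on $\Gamma$. Letting $M\to\infty$ and then $\eta\to0$ gives $\liminf\rho_n\ge\rho^\star(c)$. The statement about the exponent follows from Theorems 1 and 2 and the strict monotonicity of $\rho^\star$. ∎
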